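\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A Tight Lookahead--Adaptation Tradeoff for a Class of Stochastic Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much faster a renewal system can adapt if it sees $W$ future tasks. Tasks are independent, and their distribution is constant over blocks with unknown endpoints. The adaptation time is the smallest $m$ such that, when all blocks have at least $m$ tasks, a concave utility of the expected reward rate is within $\epsilon$ of optimal on every window of at least $m$ tasks inside a block. Prior work achieves $O(1/\epsilon^2)$ without lookahead. For systems that have a bounded number of processing options and satisfy two quadratic growth conditions, we achieve $O(\epsilon^{-4/3}+\epsilon^{-2}/\sqrt{W+1/\epsilon})$. We prove a converse of the same order near every such distribution at which the utility has a kink, the dual function is quadratic along the kink, and the noise is nondegenerate. Both bounds apply to a two-user link with max-min fairness. On that link, a controller that sees the entire future needs $\Theta(\epsilon^{-4/3})$ tasks, while a causal controller that is told the block endpoints needs only $O(\log(1/\epsilon)/\epsilon)$.
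\end{abstract}

\section{Introduction}

A system processes tasks $k\in\{1,2,3,\ldots\}$ one at a time. Task $k$ is described by a random matrix $M[k]$ with $n+1$ columns, and each row is one way to process the task. The controller selects a row $X[k]=(T[k],R[k])$, where $T[k]>0$ is the duration and $R[k]\in\mathbb{R}^n$ is a reward vector. It wants to maximize a concave utility $\psi$ of the reward per unit time. This is the model of Neely \cite{source}.

Here the controller also has a \emph{lookahead} $W\in\{0,1,2,\ldots,\infty\}$. That is, $X[k]$ can depend on $M[1],\ldots,M[k+W]$ and on independent randomness. The case $W=0$ is the causal problem of \cite{source}. A finite $W$ models a waiting room whose tasks can be inspected. A converse for $W=\infty$ limits every scheduler, including offline ones.

\subsection{Example system}\label{sec:example}

A transmitter sends one packet per task to one of two users. It observes the transmission times $T_1[k],T_2[k]$ and seeks max-min fair throughput:
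\begin{equation}\label{eq:example}
M[k]=\begin{bmatrix}T_1[k]&1&0\\ T_2[k]&0&1\end{bmatrix},\qquad \psi(\theta_1,\theta_2)=\min\{\theta_1,\theta_2\}.
\end{equation}
Let $\mathcal{C}_{link}$ be the class of distributions for which $(T_1,T_2)$ has a density on $[1,2]^2$ with values in $[1/2,2]$.

\subsection{Adaptation time in the block i.i.d. model}

Assume the matrices are independent. The tasks are divided into consecutive \emph{blocks}, the last of which can be infinite, and all matrices in a block have the same distribution. The controller knows neither the distributions nor the block endpoints. A \emph{window} is a finite set $I$ of consecutive tasks inside one block. Let $\psi^*$ be the optimal utility for the distribution of that block. The window is \emph{$\epsilon$-optimal} if
\begin{equation}\label{eq:goal}
\psi\left(\frac{\sum_{k\in I}\E R[k]}{\sum_{k\in I}\E T[k]}\right)\geq\psi^*-\epsilon.
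\end{equation}

Fix a class $\mathcal{C}$ of distributions. Define the \emph{adaptation time} $A(\epsilon,W)$ as the smallest $m$ for which some algorithm with lookahead $W$ has the following property. Whenever all blocks have at least $m$ tasks and have distributions in $\mathcal{C}$, every window of at least $m$ tasks is $\epsilon$-optimal. As in \cite{source}, windows need not start at a change in distribution. Our converse uses this fact.

The bound in \cite{source} gives $A(\epsilon,0)=O(1/\epsilon^2)$. We prove
\begin{equation}\label{eq:main}
A(\epsilon,W)=\Theta\left(\epsilon^{-4/3}+\frac{\epsilon^{-2}}{\sqrt{W+1/\epsilon}}\right)
\end{equation}
as $\epsilon\to0$, uniformly in $W$, under the following conditions. The upper bound (Theorem \ref{thm:upper}) holds when the number of rows is bounded and all members of $\mathcal{C}$ satisfy the growth conditions of Section \ref{sec:regular}. The lower bound (Theorem \ref{thm:lower}) holds when $\mathcal{C}$ contains small perturbations of one distribution that satisfies the conditions of Section \ref{sec:conditions}. The class $\mathcal{C}_{link}$ meets both requirements. It therefore has three regimes:
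\begin{center}
\begin{tabular}{c|c}
Lookahead & Adaptation time\\ \hline
$0\leq W\leq\epsilon^{-1}$ & $\Theta(\epsilon^{-3/2})$\\
$\epsilon^{-1}\leq W\leq\epsilon^{-4/3}$ & $\Theta(\epsilon^{-2}W^{-1/2})$\\
$\epsilon^{-4/3}\leq W\leq\infty$ & $\Theta(\epsilon^{-4/3})$
\end{tabular}
\end{center}

On the same class, a causal controller that is told when blocks start needs only $O(\log(1/\epsilon)/\epsilon)$ tasks (Corollary \ref{cor:known}). Thus, knowing the times of change is worth polynomially more than knowing every future task.

The guarantee in \cite{source} needs no growth conditions and permits arbitrary behavior outside the window. Our algorithm needs the neighboring blocks to be long. Some restriction of this kind is necessary. Theorem \ref{thm:arbitrary} shows that, under the conditions of the converse, a guarantee that permits arbitrary behavior outside the window requires $\Omega(\epsilon^{-3/2})$ tasks even when $W=\infty$.

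\subsection{Prior work}

Renewal optimization is formulated in \cite{tac}. Adaptation time $O(1/\epsilon^2)$ is obtained for constrained problems in \cite{adaptive} and for concave utilities in \cite{source}. The optimality claims in those papers rest on a convergence time converse in \cite{jmlr}. That work also shows that one reward with a strong concavity property has optimal gap $\Theta(\log(k)/k)$ after $k$ tasks. Work in \cite{ton} treats slotted systems with smooth utilities and asks whether adaptation can be faster than $1/\epsilon^2$. The converses in \cite{jmlr}\cite{ton} remain valid when the starting time is known, so they do not measure the cost of unknown block endpoints.

Quadratic growth of a dual function is known to help when the distribution is fixed. It gives $O(\epsilon^{-3/2})$ convergence for averages that start after a transient \cite{sucha}, and regret of order $k^{1/3}$ (up to a logarithm) for first-order online linear programming \cite{gao}. With further nondegeneracy, re-solving gives logarithmic regret \cite{ma}. Empirical Lagrange multipliers are used for network control in \cite{olac}. Work in \cite{plc} adds change detection and predicted distributions, and proves performance guarantees for finite-state polyhedral systems. A logarithmic cost of unknown change points is shown for mean estimation in \cite{gafni}. For queues, a square root tradeoff between cost and delay is in \cite{berry}, and the value of lookahead is studied in \cite{spencer}. To our knowledge, no earlier work gives the exponent $4/3$ or a matching pair of bounds on adaptation time as a function of lookahead.

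Several of our tools are borrowed. Choosing a memory length by a sequence of tests is due to Lepski \cite{lepski}. Comparing two windows in a distance defined by a VC class follows \cite{kifer}. Our bias correction combines the feedback idea of re-solving with a randomized telescoping sum in the spirit of \cite{rhee}. The converse uses a change of measure of the Chapman--Robbins type \cite{chapman}.

\subsection{Notation}

The Euclidean norm is $\norm{x}$. Vectors in $\mathbb{R}^{n+1}$ are written $x=(t,r)$, and $e_0=(1,0,\ldots,0)$. Positive constants $c,C$ can change from line to line. They depend only on the fixed parameters of Section \ref{sec:formulation} and, in Section \ref{sec:converse}, on the base distribution. They never depend on $\epsilon$, $W$, or $m$. All ties are broken measurably.

\section{Preliminaries}

\subsection{Uniform deviations}

The next lemma is a special case of Theorems 2.6.4 and 2.14.1 in \cite{vdv}.

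\begin{lem}\label{lem:vc}
Let $\mathcal{A}$ be a countable family of measurable sets with finite VC dimension. Let $g$ be bounded and measurable, and let $Z_1,\ldots,Z_s$ be i.i.d. Then
\[
\E\sup_{B\in\mathcal{A}}\left|\frac1s\sum_{i=1}^s g(Z_i)1_B(Z_i)-\E[g(Z_1)1_B(Z_1)]\right|^4\leq\frac{C}{s^2},
\]
where $C$ depends only on the VC dimension and on $\sup|g|$.
\end{lem}

\subsection{Vertices of a polytope}

\begin{lem}\label{lem:vertex}
Suppose $\hat x$ maximizes $\hat u^\top x$ over a polytope. Fix $\kappa>0$. Then $\hat x$ is a convex combination of vertices, each of which is the unique maximizer of $u^\top x$ for some rational vector $u$ with $\norm{u-\hat u}\leq\kappa$.
\end{lem}
\begin{IEEEproof}
The point $\hat x$ is a convex combination of vertices that maximize $\hat u^\top x$. Any such vertex is the unique maximizer for some vector $u_0$. It is then the unique maximizer for $\hat u+\gamma u_0$ whenever $\gamma>0$, and for all vectors sufficiently close to $\hat u+\gamma u_0$. Take $\gamma$ small.
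\end{IEEEproof}

\section{Problem formulation}\label{sec:formulation}

\subsection{Boundedness assumptions}

Every matrix has at most $S_{max}$ rows. All rows lie in a fixed box $\mathcal{X}=[t_{min},t_{max}]\times[r_{min},r_{max}]\subseteq\mathbb{R}^{n+1}$, where $t_{min}>0$.

\subsection{Utility function}

As in \cite{source}, $\psi$ is concave and has bounded subgradients $\psi'(\theta)$ on a box that contains all ratios $r/t$ with $(t,r)\in\mathcal{X}$. Fix a compact convex set $\mathcal{V}\subseteq\mathbb{R}^{n+1}$ such that the function
\[
\Psi(x)=\min_{v\in\mathcal{V}}v^\top x\qquad\forall x\in\mathbb{R}^{n+1}
\]
satisfies $\Psi(t,r)=t\psi(r/t)$ on $\mathcal{X}$. Such a set always exists: take the closed convex hull of the vectors $(\psi(\theta)-\psi'(\theta)^\top\theta,\ \psi'(\theta))$. For the example \eqref{eq:example} we use $\mathcal{V}=\{(0,\lambda,1-\lambda):0\leq\lambda\leq1\}$.

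\subsection{Stochastic model}

Let $\mu$ be a distribution for a matrix $M$. A \emph{rule} $\pi$ is a conditional distribution for choosing a row given $M$. Write $\mu(\pi)$ for the expected row. The set $\Gamma_\mu$ of all vectors $\mu(\pi)$ is compact and convex, and the optimal utility is $\psi^*=\max_{(t,r)\in\Gamma_\mu}\psi(r/t)$ \cite{source}. We write $\psi^*_\mu$ when the distribution needs to be shown. For any lookahead, if $M[k]$ has distribution $\mu$ then $\E X[k]\in\Gamma_\mu$, because the conditional distribution of $X[k]$ given $M[k]$ is a rule.

Let $f_M(u)$ be the largest value of $u^\top x$ over the rows $x$ of $M$. Define
\[
F_\mu(u)=\E f_M(u)=\max_{x\in\Gamma_\mu}u^\top x,\qquad D(v)=F_\mu(v-\psi^*e_0).
\]
We call $D$ the \emph{dual function}. The minimax theorem gives
\[
\min_{v\in\mathcal{V}}D(v)=\max_{(t,r)\in\Gamma_\mu}t\,(\psi(r/t)-\psi^*)=0.
\]
Let $v^*$ be a minimizer and let $u^*=v^*-\psi^*e_0$, so $F_\mu(u^*)=0$. For $x=(t,r)$ define
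\begin{equation}\label{eq:loss}
\ell(x)=-u^{*\top}x,\qquad \Delta(x)=v^{*\top}x-\Psi(x),\qquad \Lambda(x)=\ell(x)+\Delta(x)=\psi^*t-\Psi(x).
\end{equation}
The \emph{inefficiency} $\ell$ is linear, and is nonnegative on $\Gamma_\mu$. The \emph{imbalance} $\Delta$ is nonnegative everywhere. Both $\Delta$ and the \emph{loss} $\Lambda$ are convex, positively homogeneous, and Lipschitz. On $\Gamma_\mu$ we have $\Lambda(t,r)=t(\psi^*-\psi(r/t))\geq0$. Therefore, every window $I$ with distribution $\mu$ satisfies
\begin{equation}\label{eq:sum}
\psi^*-\psi\left(\frac{\sum_{k\in I}\E R[k]}{\sum_{k\in I}\E T[k]}\right)\leq\frac{1}{t_{min}|I|}\sum_{k\in I}\Lambda(\E X[k]).
\end{equation}

\subsection{Regular distributions}\label{sec:regular}

Fix $K>0$. Call $\mu$ \emph{regular} if there is a number $t^*$ such that
\begin{align}
\norm{v-v^*}^2&\leq K D(v) &&\forall v\in\mathcal{V},\label{eq:R1}\\
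(t-t^*)^2&\leq K\ell(t,r) &&\forall (t,r)\in\Gamma_\mu.\label{eq:R2}
\end{align}
Condition \eqref{eq:R1} is quadratic growth of the dual function, as in \cite{sucha}\cite{gao}. Condition \eqref{eq:R2} is a multi-reward form of the strong concavity property in \cite{jmlr}. It holds automatically in slotted systems.

\section{Algorithm}

The algorithm learns a new rule for each task from recent matrices. It uses lookahead only to decide how many recent matrices to use. It does not need to know $K$.

\subsection{Greedy rules}

For a rational vector $u\in\mathbb{R}^{n+1}$, the \emph{greedy rule} $\pi_u$ chooses the first row that maximizes $u^\top x$. Define
\[
d(\mu,\nu)=\sup_u\norm{\mu(\pi_u)-\nu(\pi_u)}.
\]
This is a bounded pseudometric, and $\norm{\mu(\pi)-\nu(\pi)}\leq d(\mu,\nu)$ for every mixture $\pi$ of greedy rules. Since $F_\mu(u)=u^\top\mu(\pi_u)$, the support functions of $\Gamma_\mu$ and $\Gamma_\nu$ differ by at most $d(\mu,\nu)\norm{u}$. So these sets are within Hausdorff distance $d(\mu,\nu)$, and
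\begin{equation}\label{eq:value}
|\psi^*_\mu-\psi^*_\nu|\leq C\,d(\mu,\nu).
\end{equation}

\begin{lem}\label{lem:dist}
Let $\nu$ be the empirical distribution of $s\geq1$ independent matrices. If all have distribution $\mu$, then $\E[d(\nu,\mu)^4]\leq C/s^2$. If each has distribution $\mu$ or $\mu'$, then $\E[d(\nu,\mu)^2]\leq C(1/s+d(\mu,\mu')^2)$.
\end{lem}
\begin{IEEEproof}
Let $B_{i,u}$ be the set of matrices on which $\pi_u$ chooses row $i$. For any $j$ given matrices, their memberships in $B_{i,u}$ are determined by the signs of at most $jS_{max}^2$ linear functions of $u$. There are at most $Cj^{n+1}$ such sign patterns. Thus, for each $i$, the sets $B_{i,u}$ have bounded VC dimension. Apply Lemma \ref{lem:vc} with $g$ equal to each entry of row $i$, and sum over entries and rows. This proves the first claim. For the second, apply the first claim to the two groups of samples separately and use the triangle inequality.
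\end{IEEEproof}

\subsection{A shifted empirical problem}

The procedure $\textsc{Solve}(\nu,h,\kappa)$ takes an empirical distribution $\nu$, a shift $h\in\mathbb{R}^{n+1}$, and a tolerance $\kappa>0$. It finds a saddle point $(\hat x,\hat v)$ of
\[
\max_{x\in\Gamma_\nu}\ \min_{v\in\mathcal{V}}\ (v-\psi^*_\nu e_0)^\top(x+h).
\]
Let $\hat u=\hat v-\psi^*_\nu e_0$. The set $\Gamma_\nu$ is a polytope, and $\hat x$ maximizes $\hat u^\top x$ over it. By Lemma \ref{lem:vertex}, there is a mixture $\pi$ of greedy rules $\pi_u$ with $\norm{u-\hat u}\leq\kappa$ such that $\nu(\pi)=\hat x$. The procedure returns $\pi$.

\subsection{Learning a rule}

The procedure \textsc{Learn} takes $s\geq0$ matrices. If $s<2$ or $s<4\lceil\log_2s\rceil^2$, it returns the rule that chooses row 1. This case covers finitely many values of $s$. Otherwise, let $j_{max}=\lceil\log_2s\rceil$ and do the following:
\begin{itemize}
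\item Form fixed disjoint groups of sizes $\lfloor s/2\rfloor$ and $\lfloor s/(4j^2)\rfloor$ for $j=1,\ldots,j_{max}$. Call their empirical distributions $\nu_0,\nu_1,\ldots,\nu_{j_{max}}$.
\item Set $h_1=0$. For $j=1,\ldots,j_{max}$ compute
\begin{equation}\label{eq:recursion}
\pi^{(j)}=\textsc{Solve}(\nu_0,h_j,1/s),\qquad h_{j+1}=2\left(\nu_j(\pi^{(j)})-\nu_0(\pi^{(j)})\right).
\end{equation}
\item Return the rule that uses $\pi^{(j)}$ with probability $2^{-j}$, and row 1 with the remaining probability.
\end{itemize}
Each stage measures its own prediction error on fresh data. The next stage is used half as often, so it corrects for twice that error.

\subsection{Choosing the memory}

Fix $0<\epsilon\leq1/2$. Let $b_{max}$ be the power of two in $[1/\epsilon,2/\epsilon)$. For $b\in\{2,4,8,\ldots,b_{max}\}$ define
\begin{equation}\label{eq:params}
p=\min\left\{\frac{b_{max}}4+\frac W2,\ \epsilon^{-4/3}\right\},\qquad B=\frac{b_{max}}{\sqrt p},\qquad p_b=\left\lceil p\left(\frac{b}{b_{max}}\right)^{4/3}\right\rceil.
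\end{equation}
On task $k$, call task $i$ a \emph{test task} if $i-k$ is odd. Then:
\begin{itemize}
\item Step 1: For each $b$, the \emph{left probe} consists of the last $p_b$ test tasks with index less than $k-b$. The \emph{right probe} consists of the first $p_b$ test tasks with index at least $k-b/2$. Test $b$ \emph{passes} if the left probe exists and the empirical distributions of the two probes have $d$-distance at most $B/b$.
\item Step 2: Let $b[k]$ be the largest $b$ such that tests $2,4,\ldots,b$ all pass. Set $b[k]=1$ if test 2 fails.
\item Step 3: Run \textsc{Learn} on the matrices $M[k-2i]$ with $1\leq i\leq b[k]/2$. Apply the resulting rule to $M[k]$.
\end{itemize}

\subsection{Discussion of the steps}

The right probe ends no later than task $k-b/2+2p_b-1$. We have $2p_b-1<2pb/b_{max}+1\leq b/2+W+1$, so lookahead $W$ is enough. Steps 1--2 use only test tasks, so $b[k]$ is independent of all matrices $M[k-2i]$ with $i\geq0$. We make no attempt to reduce computation, which is much heavier than in \cite{source}.

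Here is the intuition for \eqref{eq:main}. Learning from $b$ tasks loses about $1/b$ per task, so the memory must usually be about $1/\epsilon$. An unnoticed change of size $\tau$ then creates a total imbalance of $\tau/\epsilon$, which must be at most $\epsilon m$. The change is noticed in time only if $\tau$ exceeds about $(\min\{W,m\}+1/\epsilon)^{-1/2}$. The minimum appears because the new block may end after $m$ tasks.

\section{Performance analysis}

\subsection{Performance of the learned rule}

\begin{lem}\label{lem:solve}
Let $\mu$ be regular. Let $\pi=\textsc{Solve}(\nu,h,\kappa)$ and $y=\nu(\pi)+h$. Then
\[
\ell(\mu(\pi))+\Delta(y)\leq C\left(d(\nu,\mu)^2+\norm{h}^2+\kappa\right).
\]
\end{lem}
\begin{IEEEproof}
Write $x=(t,r)=\mu(\pi)$, $w=\hat v-v^*$, and $\delta=\psi^*_\nu-\psi^*$. Then $\hat u=u^*+w-\delta e_0$. The saddle point property gives $\hat v^\top y=\Psi(y)$, so $w^\top y=-\Delta(y)$. Therefore
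\begin{equation}\label{eq:ux}
\hat u^\top x=-\ell(x)-\Delta(y)+w^\top(x-y)-\delta t.
\end{equation}
The midpoint $v^*+w/2$ is in $\mathcal{V}$. Choose $x'=(t',r')\in\Gamma_\mu$ with $(u^*+w/2)^\top x'=D(v^*+w/2)$. Then
\begin{equation}\label{eq:uxprime}
\hat u^\top x'=2D(v^*+w/2)+\ell(x')-\delta t'\geq\frac{\norm{w}^2}{2K}+\ell(x')-\delta t',
\end{equation}
where the inequality is \eqref{eq:R1}. The rule $\pi$ mixes greedy rules for vectors within $\kappa$ of $\hat u$. Hence $\hat u^\top x\geq F_\mu(\hat u)-C\kappa\geq\hat u^\top x'-C\kappa$. Substituting \eqref{eq:ux} and \eqref{eq:uxprime} gives
\begin{align*}
\ell(x)+\ell(x')+\Delta(y)&\leq\norm{w}\,\norm{x-y}-\frac{\norm{w}^2}{2K}+|\delta|\,|t-t'|+C\kappa\\
&\overset{(a)}{\leq}\frac K2\norm{x-y}^2+|\delta|\left(\sqrt{K\ell(x)}+\sqrt{K\ell(x')}\right)+C\kappa\\
&\leq\frac K2\norm{x-y}^2+K\delta^2+\frac{\ell(x)+\ell(x')}2+C\kappa,
\end{align*}
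where (a) completes the square and uses \eqref{eq:R2}. The result follows from $\ell(x')\geq0$, the bound $\norm{x-y}\leq d(\nu,\mu)+\norm{h}$, and \eqref{eq:value}.
\end{IEEEproof}

\begin{lem}\label{lem:learn}
Let $\mu$ be regular, let $\mu'$ be any distribution, and let $\tau=d(\mu,\mu')$. Run \textsc{Learn} on $s$ independent matrices, each with distribution $\mu$ or $\mu'$. Let $\bar x$ be the expected row when its output is applied to an independent matrix with distribution $\mu$. Then
\[
\Lambda(\bar x)\leq C\left(\frac1{s+1}+\tau\right).
\]
\end{lem}
\begin{IEEEproof}
The finitely many exceptional values of $s$ are covered by increasing $C$. For the others, let $y_j=\nu_0(\pi^{(j)})+h_j$. Below, $O(z)$ denotes a vector of norm at most $Cz$, and sums are over $1\leq j\leq j_{max}$. Since $2^{-j_{max}}\leq1/s$,
\begin{align}
\bar x&=\sum_j2^{-j}\E\mu(\pi^{(j)})+O(1/s)\label{eq:first}\\
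&\overset{(a)}{=}\sum_j2^{-j}\E\nu_j(\pi^{(j)})+O(\tau+1/s)\nonumber\\
&\overset{(b)}{=}\sum_j2^{-j}\E\left[y_j-h_j+h_{j+1}/2\right]+O(\tau+1/s)\nonumber\\
&\overset{(c)}{=}\sum_j2^{-j}\E y_j+O(\tau+1/s).\label{eq:second}
\end{align}
Here (a) holds because $\pi^{(j)}$ is a mixture of greedy rules and is independent of group $j$; (b) is \eqref{eq:recursion}; and (c) telescopes, using $h_1=0$ and the boundedness of $h_{j_{max}+1}$.

Apply $\ell$ to \eqref{eq:first} and $\Delta$ to \eqref{eq:second}. Because $\Delta$ is convex, positively homogeneous, and Lipschitz,
\[
\Lambda(\bar x)\leq\sum_j2^{-j}\E\left[\ell(\mu(\pi^{(j)}))+\Delta(y_j)\right]+C(\tau+1/s).
\]
We have $\norm{h_j}\leq2d(\nu_{j-1},\mu)+2d(\nu_0,\mu)$. By Lemmas \ref{lem:dist} and \ref{lem:solve}, the $j$th expectation is at most $C(j^2/s+\tau^2)$. The result follows because $\sum_j2^{-j}j^2\leq6$ and $\tau$ is bounded.
\end{IEEEproof}

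\begin{cor}\label{cor:known}
On any class of regular distributions, a causal controller that is told when each block starts has adaptation time $O(\log(1/\epsilon)/\epsilon)$.
\end{cor}
\begin{IEEEproof}
Run \textsc{Learn} on all earlier matrices of the current block. By \eqref{eq:sum} and Lemma \ref{lem:learn} with $\tau=0$, the utility gap of a window $I$ is at most $C(1+\log|I|)/|I|$.
\end{IEEEproof}

\subsection{Performance over a window of tasks}

\begin{thm}\label{thm:upper}
Run the algorithm with parameters \eqref{eq:params}. Suppose every block has at least $m=\lceil6\epsilon^{-2}/\sqrt p\,\rceil$ tasks. Let $I$ be a window in a block whose distribution $\mu$ is regular. (The other blocks need not be regular.) Then
\begin{equation}\label{eq:upper}
\psi^*-\psi\left(\frac{\sum_{k\in I}\E R[k]}{\sum_{k\in I}\E T[k]}\right)\leq C\left(\epsilon+\frac{1}{\epsilon\sqrt p\,|I|}\right).
\end{equation}
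Consequently, every class of regular distributions has
\[
A(\epsilon,W)\leq C\left(\epsilon^{-4/3}+\frac{\epsilon^{-2}}{\sqrt{W+1/\epsilon}}\right).
\]
\end{thm}
\begin{IEEEproof}
By \eqref{eq:params}, for all $b$ we have
\begin{equation}\label{eq:facts}
b+2p_b\leq6\epsilon^{-4/3}\leq m,\qquad p_b(B/b)^2\geq(b_{max}/b)^{2/3}\geq1.
\end{equation}
Let $k_1$ be the first task of the block. Let $\mu'$ be the distribution of the previous block, with $\mu'=\mu$ if there is none, and let $\tau=d(\mu,\mu')$. The matrices used in Step 3 come from these two blocks. They all come from the current block if $b[k]\leq k-k_1$. Conditioning on $b[k]$, and using Lemma \ref{lem:learn} and convexity of $\Lambda$, gives
\begin{equation}\label{eq:two}
\sum_{k\in I}\Lambda(\E X[k])\leq C\sum_{k\in I}\E\left[\frac1{b[k]}\right]+C\tau\sum_{k\in I}P\left[b[k]>k-k_1\right].
\end{equation}

Consider the first sum. If $b[k]<b_{max}$ then test $2b[k]$ fails, so
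\[
\E\left[\frac1{b[k]}\right]\leq\frac1{b_{max}}+\sum_b\frac2b\,P[\text{test $b$ fails on task $k$}].
\]
For all but at most $2(b+2p_b)$ tasks of the block, both probes of test $b$ lie inside the block. For such a task, failure requires one probe to be farther than $B/(2b)$ from $\mu$. By Lemma \ref{lem:dist}, Markov's inequality, and \eqref{eq:facts}, this has probability at most $C(p_b(B/b)^2)^{-2}\leq C(b/b_{max})^{4/3}$. Summing over powers of two gives
\begin{align}
\sum_{k\in I}\E\left[\frac1{b[k]}\right]&\leq\frac{|I|}{b_{max}}+C\sum_b\left[\frac{|I|}b\left(\frac b{b_{max}}\right)^{4/3}+\frac{b+2p_b}b\right]\nonumber\\
&\leq C\left(\frac{|I|}{b_{max}}+\log b_{max}+\frac p{b_{max}}\right).\label{eq:variance}
\end{align}

Now consider the second sum in \eqref{eq:two}, assuming $\tau>0$. Task $k_1$ contributes at most a constant. Tasks with $k-k_1\geq b_{max}$ contribute zero. Every other task satisfies $b/2\leq k-k_1<b$ for exactly one $b$, and then $b[k]>k-k_1$ requires test $b$ to pass. By \eqref{eq:facts}, the left probe of this test lies in the previous block and the right probe lies in the current block.

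If $b\tau>2B$, passing requires one probe to be at least $\tau/4$ from its own distribution. This has probability at most $C/(p_b\tau^2)\leq CB^2/(b\tau)^2$. There are $b/2$ tasks for each $b$, so
\begin{equation}\label{eq:bias}
\tau\sum_{k\in I}P\left[b[k]>k-k_1\right]\leq C+\sum_{b:\,b\tau\leq2B}b\tau+C\sum_{b:\,b\tau>2B}\frac{B^2}{b\tau}\leq C(1+B),
\end{equation}
because both sums are geometric.

Since $p\leq\epsilon^{-4/3}$, we have $B\geq\epsilon^{-1/3}$. So each of $1$, $\log b_{max}$, and $p/b_{max}$ is at most $CB$. Also $B\leq2/(\epsilon\sqrt p)$. Substituting \eqref{eq:two}--\eqref{eq:bias} into \eqref{eq:sum} proves \eqref{eq:upper}. The right side of \eqref{eq:upper} is at most $C\epsilon$ when $|I|\geq m$. Running the algorithm with $\epsilon/C$ in place of $\epsilon$ proves the bound on $A(\epsilon,W)$.
\end{IEEEproof}

\section{Converse}\label{sec:converse}

\subsection{A family of nearby distributions}\label{sec:conditions}

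Fix a base distribution $\mu_0$ that satisfies \eqref{eq:R1}. In this section, $\psi^*,D,v^*,u^*,\ell,\Delta,\Lambda$ are those of $\mu_0$. Fix an optimal rule for $\mu_0$ and let $X^*(M)$ be its conditional mean row given $M$. Assume there is a vector $e\in\mathbb{R}^{n+1}$ with these properties:
\begin{itemize}
\item[(C1)] Kink: $v^*+e\in\mathcal{V}$ and $v^*-e\in\mathcal{V}$.
\item[(C2)] Curvature: $D(v^*+ze)\leq Cz^2$ for all $z\in[-1,1]$.
\item[(C3)] Noise: under $\mu_0$, the variable $e^\top X^*$ is not almost surely a constant multiple of $u^{*\top}X^*$.
\end{itemize}
For max-min fairness, (C1) holds when at least two users have positive multipliers. Since $D$ is Lipschitz, (C2) extends to all real $z$ with a larger constant. By (C1),
\begin{equation}\label{eq:kink}
\Delta(x)\geq|e^\top x|\qquad\forall x\in\mathbb{R}^{n+1}.
\end{equation}

Let $\E_0$ denote expectation when all matrices have distribution $\mu_0$. Optimality gives $\Lambda(\E_0X^*)=0$, so both $u^{*\top}X^*$ and $e^\top X^*$ have mean zero. Also, $u^{*\top}X^*(M)\leq f_M(u^*)$ and $\E_0f_M(u^*)=0$. Hence $u^{*\top}X^*(M)=f_M(u^*)$ almost surely.

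Let $\xi(M)$ be $e^\top X^*(M)$ minus its $L^2(\mu_0)$ projection onto $f_M(u^*)$. Then $\xi$ is bounded, and (C3) gives
\begin{equation}\label{eq:xi}
\E_0\xi=0,\qquad\E_0[\xi f_M(u^*)]=0,\qquad\E_0[\xi\,e^\top X^*]=\E_0\xi^2=\sigma^2>0.
\end{equation}
Fix $\tau_0>0$ with $\tau_0\sup|\xi|\leq1/2$. For $0\leq\tau\leq\tau_0$, let $\mu_\tau$ have density $1+\tau\xi$ with respect to $\mu_0$. For any finite set $I$ of tasks define
\[
Y(I)=\sum_{k\in I}e^\top X[k],\qquad\mathcal{L}(I)=\sum_{k\in I}\ell(\E_0X[k])\geq0.
\]

\begin{lem}\label{lem:balance}
Suppose $0\leq\tau\leq\tau_0$ and $\tau^2\leq\epsilon$. If a window $I$ has distribution $\mu_\tau$ and is $\epsilon$-optimal, then $|\E Y(I)|\leq C\epsilon|I|$.
\end{lem}
\begin{IEEEproof}
By \eqref{eq:xi} and \eqref{eq:R1}, for all $v\in\mathcal{V}$,
\begin{align*}
F_{\mu_\tau}(v-\psi^*e_0)&=D(v)+\tau\E_0\left[\xi\cdot(f_M(v-\psi^*e_0)-f_M(u^*))\right]\\
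&\geq\norm{v-v^*}^2/K-C\tau\norm{v-v^*}\geq-C\tau^2.
\end{align*}
By the minimax theorem, some $(t,r)\in\Gamma_{\mu_\tau}$ has $t(\psi(r/t)-\psi^*)\geq-C\tau^2$. Thus $\psi^*_{\mu_\tau}\geq\psi^*-C\epsilon$.

Let $x\in\Gamma_{\mu_\tau}$ be the average of $\E X[k]$ over $I$. Since $I$ is $\epsilon$-optimal, $\Lambda(x)\leq C\epsilon$. By \eqref{eq:xi} we have $F_{\mu_\tau}(u^*)=0$, so $\ell(x)\geq0$. Then \eqref{eq:kink} gives $|e^\top x|\leq\Delta(x)\leq C\epsilon$.
\end{IEEEproof}

\subsection{Key inequality}

The next lemma shows that an algorithm that is efficient on a set of tasks cannot cancel a small change of distribution on that set.

\begin{lem}\label{lem:key}
Fix any algorithm and a set $J$ of $N$ consecutive tasks. Fix $0<\tau\leq\tau_0$ with $N\tau^2\leq1$. Under a law $P$, let the matrices be independent, with distribution $\mu_0$ on $J$ and with distribution $\mu_0$ or $\mu_\tau$ on each other task. Suppose at most $1/\tau^2$ matrices with distribution $\mu_\tau$ are visible when the last task of $J$ is scheduled. Let $P'$ be the same law with $\mu_\tau$ on $J$. Then
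\[
\E_{P'}Y(J)-\E_PY(J)\geq\tau N\left(\sigma^2-C_1\sqrt{\mathcal{L}(J)}\right)
\]
for a constant $C_1$.
\end{lem}
\begin{IEEEproof}
Let $\omega$ be the collection of visible matrices outside $J$. It has the same distribution under $P$ and $P'$. Fix $\omega$. Let $\E_\omega$ average over the randomness of the algorithm and over independent $\mu_0$ matrices on $J$. Write $X^*[k]=X^*(M[k])$ and define
\[
a[k]=u^{*\top}(X^*[k]-X[k])\geq0,\qquad L(\omega)=\sum_{k\in J}\E_\omega a[k],\qquad Z=\prod_{k\in J}(1+\tau\xi(M[k])).
\]
Then $\E_0L(\omega)=\mathcal{L}(J)$, and $Z$ is the likelihood ratio of $P'$ to $P$.

Define $g(z,M)=f_M(u^*+ze)-(u^*+ze)^\top X^*(M)$. Almost surely, this function of $z$ is convex, nonnegative, and zero at $z=0$. By (C2), $\E_0g(z,M)=D(v^*+ze)\leq Cz^2$. Since $X[k]$ is a row of $M[k]$,
\begin{equation}\label{eq:row}
z\,e^\top(X[k]-X^*[k])\leq a[k]+g(z,M[k])\qquad\forall z\in\mathbb{R}.
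\end{equation}

Fix $\gamma>0$. We use \eqref{eq:row} with the random value $z=\gamma(1-Z)$. Let $Z_k$ be the product $Z$ with factor $k$ removed, and let $V_k=|1-Z_k|+\tau Z_k\sup|\xi|$. Then $|1-Z|\leq V_k$, and $V_k$ is independent of $M[k]$. Since $Z_k$ has mean $1$ and second moment $(1+\tau^2\sigma^2)^{N-1}$, the assumption $N\tau^2\leq1$ gives $\E_\omega V_k^2\leq C\tau^2N$. By convexity and nonnegativity of $g$,
\[
\E_\omega g(\gamma(1-Z),M[k])\leq\E_\omega\left[g(\gamma V_k,M[k])+g(-\gamma V_k,M[k])\right]\leq C\gamma^2\tau^2N.
\]
Sum \eqref{eq:row} over $J$, take expectations, divide by $\gamma$, and minimize over $\gamma$. This gives
\[
\E_\omega\left[(1-Z)\sum_{k\in J}e^\top(X[k]-X^*[k])\right]\leq\inf_{\gamma>0}\left[\frac{L(\omega)}\gamma+C\gamma\tau^2N^2\right]\leq C\tau N\sqrt{L(\omega)}.
\]
By \eqref{eq:xi}, $\E_\omega[(Z-1)\sum_{k\in J}e^\top X^*[k]]=\tau N\sigma^2$. Therefore
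\begin{equation}\label{eq:conditional}
\E_\omega[(Z-1)Y(J)]\geq\tau N\left(\sigma^2-C\sqrt{L(\omega)}\right).
\end{equation}

Finally, average \eqref{eq:conditional} over $\omega$ under $P$. The left side becomes $\E_{P'}Y(J)-\E_PY(J)$. The likelihood ratio of $\omega$ with respect to the all-$\mu_0$ law has second moment at most $(1+\tau^2\sigma^2)^{1/\tau^2}\leq\exp(\sigma^2)$. The Cauchy--Schwarz inequality then gives $\E_P\sqrt{L(\omega)}\leq\exp(\sigma^2/2)\sqrt{\mathcal{L}(J)}$.
\end{IEEEproof}

In the next two theorems we use
\begin{equation}\label{eq:N}
N=\lfloor c_1/\epsilon\rfloor,\qquad\text{where $c_1\in(0,1]$ satisfies }C_1\sqrt{t_{max}c_1}\leq\sigma^2/2.
\end{equation}
Also, if a window $I$ is $\epsilon$-optimal under the all-$\mu_0$ law, then $\ell\leq\Lambda$ implies
\begin{equation}\label{eq:efficient}
\mathcal{L}(I)\leq t_{max}\epsilon|I|.
\end{equation}

\subsection{The lower bound}

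\begin{thm}\label{thm:lower}
Let $\mu_0$ satisfy \eqref{eq:R1} and (C1)--(C3). Suppose $\mathcal{C}$ contains $\mu_\tau$ for all sufficiently small $\tau\geq0$. Then there are $c,\epsilon_0>0$ such that for all $0<\epsilon\leq\epsilon_0$ and all $W\in\{0,1,\ldots,\infty\}$,
\[
A(\epsilon,W)\geq c\left(\epsilon^{-4/3}+\frac{\epsilon^{-2}}{\sqrt{W+1/\epsilon}}\right).
\]
\end{thm}
\begin{IEEEproof}
Consider an algorithm with lookahead $W$ that achieves adaptation time $m$. Split $\{m+1,\ldots,m+mN\}$ into $m$ sets of $N$ consecutive tasks. By \eqref{eq:efficient}, one of these sets, $J$, has $\mathcal{L}(J)\leq t_{max}\epsilon N$. Define
\[
\tau=\left(\min\{W,m\}+1/\epsilon\right)^{-1/2}\leq\sqrt\epsilon.
\]
Let $P$ have distribution $\mu_\tau$ on the $m$ tasks that follow $J$, and $\mu_0$ elsewhere. Let $P'$ also have distribution $\mu_\tau$ on $J$. Both laws consist of three blocks of at least $m$ tasks. They differ only in the time of the first change.

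Under $P$, at most $\min\{W,m\}$ matrices with distribution $\mu_\tau$ are visible during $J$. So Lemma \ref{lem:key} and \eqref{eq:N} give
\begin{equation}\label{eq:gap}
\E_{P'}Y(J)-\E_PY(J)\geq\tau N\sigma^2/2.
\end{equation}

Under $P$, the $m$ tasks before $J$ form a window, and so does their union with $J$. Under $P'$, the same holds for the $m$ tasks after $J$. All four windows are $\epsilon$-optimal. Applying Lemma \ref{lem:balance} and subtracting shows that both expectations in \eqref{eq:gap} have magnitude at most $C\epsilon(2m+N)$. Hence
\begin{equation}\label{eq:final}
\epsilon m+1\geq\frac{c}{\epsilon\sqrt{\min\{W,m\}+1/\epsilon}}.
\end{equation}

For small $\epsilon$, this rules out $m\leq1/\epsilon$. So the left side is at most $2\epsilon m$. Using $\min\{W,m\}\leq W$ in \eqref{eq:final} gives $m\geq c\epsilon^{-2}/\sqrt{W+1/\epsilon}$. Using $\min\{W,m\}+1/\epsilon\leq2m$ gives $m^{3/2}\geq c\epsilon^{-2}$.
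\end{IEEEproof}

\subsection{Arbitrary behavior outside the window}

\begin{thm}\label{thm:arbitrary}
Let $\mu_0$ and $\mathcal{C}$ be as in Theorem \ref{thm:lower}, and allow $W=\infty$. Suppose an algorithm makes every window of at least $m$ tasks with a distribution in $\mathcal{C}$ $\epsilon$-optimal, for all distributions of the independent matrices outside that window (including point masses). Then $m\geq c\epsilon^{-3/2}$ for all sufficiently small $\epsilon$.
\end{thm}
\begin{IEEEproof}
After increasing $m$ by at most $2/\epsilon$, we can assume $m\geq1/\epsilon$ and $m=qN$ for an integer $q$. Let $\tau=(2m)^{-1/2}$. Split $I=\{m+1,\ldots,2m\}$ into consecutive sets $J_1,\ldots,J_q$ of size $N$. For $0\leq i\leq q$, let $\E^{(i)}$ be expectation when the first $m+iN$ tasks have distribution $\mu_\tau$ and all others have distribution $\mu_0$. Lemma \ref{lem:balance} gives
\begin{equation}\label{eq:hybrid}
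C\epsilon m\geq\E^{(q)}Y(I)-\E^{(0)}Y(I)=\sum_{i=1}^q\left(\E^{(i)}-\E^{(i-1)}\right)\left[Y(J_i)+Y(I\setminus J_i)\right].
\end{equation}
By \eqref{eq:efficient} and Jensen's inequality, the average of $\sqrt{\mathcal{L}(J_i)}$ is at most $\sqrt{t_{max}\epsilon N}$. By Lemma \ref{lem:key} and \eqref{eq:N}, the terms $Y(J_i)$ contribute at least $\tau m\sigma^2/2$ to \eqref{eq:hybrid}.

Now fix the values of the matrices in $J_i$. The part of $I$ before $J_i$ is the difference of the windows $\{1,\ldots,m+(i-1)N\}$ and $\{1,\ldots,m\}$. The part after $J_i$ is the difference of the windows $\{m+iN+1,\ldots,3m\}$ and $\{2m+1,\ldots,3m\}$. By hypothesis, all four windows are $\epsilon$-optimal for every choice of the fixed values. So the conditional mean of $Y(I\setminus J_i)$ has magnitude at most $C\epsilon m$.

This conditional mean is the same function under laws $i-1$ and $i$. With $Z$ the likelihood ratio on $J_i$, it follows that
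\[
\left|\left(\E^{(i)}-\E^{(i-1)}\right)Y(I\setminus J_i)\right|\leq C\epsilon m\,\E_0|Z-1|\leq C\epsilon m\tau\sqrt N.
\]
Substituting into \eqref{eq:hybrid} and dividing by $\tau m$ gives $\sigma^2/2\leq C\epsilon\sqrt m+C\epsilon m/\sqrt N$. Since $N$ has order $1/\epsilon$, this implies $m\geq c\epsilon^{-3/2}$.
\end{IEEEproof}

\subsection{The two-user link}

\begin{cor}
The class $\mathcal{C}_{link}$ of Section \ref{sec:example} satisfies \eqref{eq:main}. Corollary \ref{cor:known} and Theorem \ref{thm:arbitrary} also apply to it.
\end{cor}
\begin{IEEEproof}
We first show that all members are regular with a common $K$. Fix a member and note that $1/4\leq\psi^*\leq1/2$. The density of $G=T_1-T_2$ at $z\in[-1,1]$ is between $(1-|z|)/2$ and $2(1-|z|)$. So its median $z^*$ satisfies $(1-|z^*|)^2\geq1/2$, which gives $|z^*|<0.3$.

For $v=(0,\lambda,1-\lambda)$ let $z=(2\lambda-1)/\psi^*$. The range of $z$ contains $[-2,2]$ and is contained in $[-4,4]$. Let $\phi(z)=\E|z-G|$. Using $\max\{a,b\}=(a+b+|a-b|)/2$ and $\min_{\mathcal{V}}D=0$ gives
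\[
D(v)=\E\max\{\lambda-\psi^*T_1,\ 1-\lambda-\psi^*T_2\}=\frac{\psi^*}2\left(\phi(z)-\phi(z^*)\right).
\]
The function $\phi''$ is twice the density of $G$. It is at most $4$, and it is at least $1/2$ on $[z^*-0.2,z^*+0.2]$. By convexity,
\begin{equation}\label{eq:twosided}
c(z-z^*)^2\leq D(v)\leq C(z-z^*)^2\qquad\forall v\in\mathcal{V},
\end{equation}
with absolute constants. This proves \eqref{eq:R1}.

The optimal rule serves user 1 exactly when $G<z^*$. Let $t^*$ be its mean duration. Suppose another rule disagrees with it with probability $\alpha$ and has mean row $(t,r)$. Then $|t-t^*|\leq\alpha$. Since $P[|G-z^*|\leq y]\leq4y$,
\[
\ell(t,r)=\psi^*\E\left[|G-z^*|1_{\{\text{disagree}\}}\right]\geq\psi^*\int_0^{\alpha/4}(\alpha-4y)\,dy\geq\alpha^2/32.
\]
This proves \eqref{eq:R2}.

For the converse, let $\mu_0$ be uniform. Then $v^*=(0,1/2,1/2)$, and (C1) holds with $e=(0,1/2,-1/2)$. Condition (C2) follows from \eqref{eq:twosided}. We have
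\[
e^\top X^*=\tfrac12\,\mathrm{sign}(T_2-T_1),\qquad u^{*\top}X^*=\tfrac12-\psi^*\min\{T_1,T_2\}.
\]
These variables are orthogonal by symmetry. So (C3) holds and $\xi=e^\top X^*$. The density of $\mu_\tau$ takes the values $1\pm\tau/2$, and hence $\mu_\tau\in\mathcal{C}_{link}$ for $0\leq\tau\leq1$.
\end{IEEEproof}

\section{Conclusion}

This paper determines, up to constants, how adaptation time depends on lookahead for regular renewal systems that satisfy the kink, curvature, and noise conditions. When all blocks are long, the $1/\epsilon^2$ bound of \cite{source} can be reduced to $\epsilon^{-4/3}$ on these systems, and no further. Lookahead begins to help at about $1/\epsilon$ tasks and stops helping at about $\epsilon^{-4/3}$ tasks. If behavior outside the window is unrestricted, no lookahead can improve on order $\epsilon^{-3/2}$; we do not give a matching algorithm for that setting. Our converse scores every long window inside a block. It does not settle the weaker problem in which only complete blocks are scored.

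\end{document}
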